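# Finite Sample Identification of Invertible Analytic Systems with Binary Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random inputs are known to identify a linearly parameterized nonlinear (LPN) system with real-analytic features if both the input and the process noise have a full-dimensional continuous component. Discrete noise can fail. We show that it never fails when the dynamics are invertible, dissipative, and globally controllable along the noise directions. For such systems, no nonzero analytic function vanishes on the reachable set, even if the only randomness is one coin flip per step. There are no exceptional parameters, amplitudes, or initial states. The proof is topological: dissipativity forces a hidden analytic constraint to have finite homology, controllability makes it homogeneous at large scales, and only the whole space has both properties. We deduce a small-ball condition that is uniform in the unknown parameter, determine the optimal small-ball probability for finitely supported noise, and obtain non-asymptotic rates for least squares and set-membership estimation. Counterexamples show that none of the three conditions can be deleted.

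**Index Terms:** System identification, non-asymptotic analysis, binary inputs, persistent excitation, real-analytic systems.

## I. Introduction

Finite sample analysis has recently been extended from linear systems [1] and bilinear systems [2] to LPN systems,
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t,$$
in which the feature map $\phi$ is known and $\Theta_*$ is not. General LPN systems may require active exploration [3]. Musavi, Guo, Dullerud and Li [4] proved that i.i.d. exploration suffices when the features are real-analytic and both noises are *semi-continuous*, meaning that neither is concentrated on a Lebesgue-null set. The zero set of a nonzero analytic function is null, so such noise can leave it in one step.

Semi-continuity excludes the random binary signal, which is a standard input in identification. It also excludes models whose noise acts on only some coordinates, such as mechanical systems disturbed through forces and autoregressions written in state-space form. The condition cannot simply be dropped: in a counterexample of [4], a disturbance with values $\pm\pi$ keeps a sine feature at zero forever.

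Linear systems need no such condition, because controllability spreads a scalar binary input over all state directions. Moreover, the counterexample of [4] sends distinct states to the same state, which the flow of a differential equation never does. This suggests the following question.

*Q: For invertible dynamics, does controllability turn a coin flip into excitation of every analytic feature?*

A measure-theoretic argument cannot settle this. Under binary noise the reachable set is countable, and its closure can have arbitrarily small Hausdorff dimension.

**Contributions.**

- We answer the question affirmatively for dissipative systems, with controllability understood globally (Assumption 3). An analytic function that vanishes on the reachable set vanishes identically (Theorem 1).
- We establish the block-martingale small-ball (BMSB) condition at every parameter in this class, uniformly on compact parameter sets (Theorem 2). For finitely supported noise and invertible one-step maps, we find the exact supremum of the small-ball probability (Theorem 3).
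- We obtain the rate $O(1/\sqrt T)$ for least squares estimation (LSE). Set-membership estimation (SME) is exact after finitely many samples if the disturbance has atoms at its bounds (Theorems 4 and 5).
- We show that invertibility cannot be weakened to injectivity, global controllability cannot be replaced by controllability of the linearization, and dissipativity cannot be replaced by boundedness of the trajectories.

**Related Work.** The closest result is [4]. We remove its density and covariance conditions on the noise. In exchange, we impose global conditions on the dynamics, where [4] needs only local stability.

For linear systems, the passage from controllability to persistent excitation is classical [5]. Volterra filters require multilevel inputs [6]. That obstruction concerns nonlinearity in the input, and it appears here as Assumption 4. Lattices arise in the reachability theory of quantized systems [7].

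For autonomous analytic systems, identifiability has been reduced to the trajectory being a set of uniqueness [8], [9]. In [8] this is verified for chaotic attractors of large Hausdorff dimension. Excitation of conservative polynomial systems is studied in an almost-everywhere sense in [10]. Our result needs neither a dimension bound nor genericity. Feng and Käenmäki [11] determine which analytic curves contain self-affine sets. Parabolas do, so an infinite attractor of invertible maps can satisfy an analytic relation.

**Outline.** Section II gives the assumptions, Section III the results, and Section IV the main proofs. Section V treats SME and Section VI presents the counterexamples. The Appendix contains the remaining proofs.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathbb B(x,r)$ for a closed ball, $\mathbb B_r=\mathbb B(0,r)$, and $\mathbb S$ for the unit sphere of $\mathbb R^{n_\phi}$. "Analytic" means real-analytic. A bijection is $L$-bi-Lipschitz if it and its inverse are $L$-Lipschitz. $H_*(V)=\bigoplus_jH_j(V)$ denotes singular homology with coefficients in $\mathbb Z/2$.

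## II. Problem Formulation and Preliminaries

Consider
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t,\qquad u_t=\pi(x_t)+\eta_t,\tag{1}$$
with $x_t\in\mathbb R^n$, a deterministic initial state $x_0$, and unknown $\Theta_*\in\mathbb R^{n\times n_\phi}$. The choice $\pi\equiv0$ gives i.i.d. inputs. Put
$$\psi(x,\eta)=\phi(x,\pi(x)+\eta),\qquad \phi_t=\psi(x_t,\eta_t).$$
The LSE $\hat\Theta_T$ minimizes $\sum_{t=0}^{T-1}\|x_{t+1}-\Theta\phi_t\|^2$.

Let $\mathcal D_\eta$ and $\mathcal D_w$ be the supports of the two noises, and let $\mathcal D=\mathcal D_\eta\times\mathcal D_w$. Each $\xi=(\eta,w)\in\mathcal D$ defines a one-step map
$$g_\xi(x)=\Theta_*\psi(x,\eta)+w.$$
A set $K$ is *invariant* if $g_\xi(K)\subseteq K$ for all $\xi\in\mathcal D$. The *reachable set* $\mathcal R(x)$ is the smallest invariant set containing $x$.

### Conditions and Assumptions

**Assumption 1 (Analyticity).** The maps $\phi$ and $\pi$ are analytic on $\mathbb R^{n+n_u}$ and $\mathbb R^n$, respectively.

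**Assumption 2 (Bounded Noise and Trajectories).** The sequences $\{\eta_t\}$ and $\{w_t\}$ are i.i.d., mutually independent and bounded, and $\mathbb Ew_t=0$. The set $\mathcal R(x_0)$ lies in a compact set $\mathcal X$.

Either noise may be identically zero. We write $\mathcal K$ for the closure of $\mathcal R(x_0)$, which is compact and invariant, and set $\phi_{\max}=\max_{\mathcal X\times\mathcal D_\eta}\|\psi\|$.

**Condition on the dynamics.** Fix a one-step map $g=g_{\xi^0}$. Call $d\in\mathbb R^n$ a *kick* if $g+d$ is also a one-step map, and let $\mathcal E$ be the linear span of the kicks. If $\operatorname{cov}(w_t)\succ0$, then $\mathcal E=\mathbb R^n$. If the perturbation enters as $B\eta_t$ and $\operatorname{cov}(\eta_t)\succ0$, then $\mathcal E$ contains the range of $B$.

**Assumption 3 (Dynamics).** For some $\xi^0\in\mathcal D$, the map $g=g_{\xi^0}$ has the following properties.

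(i) *Invertibility.* It is a bijection of $\mathbb R^n$ with an analytic inverse.

(ii) *Dissipativity.* There is $R>0$ such that every bounded set is mapped into $\mathbb B_R$ by some iterate of $g$.

(iii) *Global controllability.* One of the following holds:

- (a) $\mathcal E=\mathbb R^n$.
- (b) The map $g$ is bi-Lipschitz, and there are $N$ and $R'$ such that
$$y_{i+1}=g(y_i)+e_i,\qquad e_i\in\mathcal E,\tag{2}$$
can be steered from every $y_0\in\mathbb R^n$ to some $y_N\in\mathbb B_{R'}$.

The controls in (2) are unbounded. They serve only to test the model and are never applied to the plant. Global input-to-state stability implies both (ii) and the boundedness of $\mathcal R(x_0)$, but (ii) also allows multiple equilibria and chaos. Property (i) holds for the time-$\Delta$ map of a complete analytic vector field. It also holds for an analytic Euler step $x+\Delta F(x)$ with $\Delta\sup\|DF\|<1$, which is moreover bi-Lipschitz.

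**Example 1 (Bounded Nonlinearity).** Let
$$x_{t+1}=Ax_t+F(x_t)+B\eta_t+w_t,$$
where $A$ is Schur stable, $F$ is bounded and analytic, $\sup\|A+DF-I\|<1$, and $\operatorname{cov}(\eta_t)\succ0$. Then $g$ is a bi-Lipschitz analytic diffeomorphism. Variation of constants gives dissipativity and bounded trajectories. If $(A,B)$ satisfies the Kalman rank condition, the $n$-step deadbeat input of the linear part leaves a bounded terminal state, so (iii)(b) holds.

This covers the pendulum of [4] under any proportional-derivative feedback with positive gains and a small enough time step. A torque perturbation $\eta_t=\pm\epsilon$ suffices for every $\epsilon>0$, with no process noise.

**Example 2 (Nonlinear Autoregression).** Let
$$y_{t+1}=G(y_{t-n+1},\dots,y_t)+\eta_t,$$
with $\eta_t$ scalar and nonconstant. Suppose $G$ is analytic with bounded gradient, $\inf|\partial_1G|>0$, and $|G(x)|\le a\|x\|_\infty+c$ with $0\le a<1$.

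The map on the last $n$ outputs is bijective, and its Jacobian and inverse Jacobian are bounded. The excess of $\|x_t\|_\infty$ over $(c+\max|\eta|)/(1-a)$ shrinks by the factor $a$ every $n$ steps. Finally, $n$ unconstrained inputs steer the state to zero. Thus Assumption 3 holds in every dimension with one scalar binary input.

**Condition on the input alphabet.** An input with values $\pm1$ cannot distinguish $u^2$ from $1$. The last assumption excludes such identities.

**Assumption 4 (Independence on the Alphabet).** No $v\in\mathbb S$ satisfies $v^\top\psi\equiv0$ on $\mathbb R^n\times\mathcal D_\eta$.

This assumption is necessary. If it fails for $v$, then $\Theta_*$ and $\Theta_*+bv^\top$ generate the same data for every $b\in\mathbb R^n$, under any active or non-active choice of $\eta_t\in\mathcal D_\eta$. It holds whenever the features are linearly independent and affine in $u$, and $\operatorname{cov}(\eta_t)\succ0$.

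## III. Theoretical Results

### A. Absence of Hidden Analytic Relations

**Theorem 1 (Uniqueness).** Under Assumptions 1 and 3, let $K$ be a nonempty bounded invariant set. Every analytic function $h:\mathbb R^n\to\mathbb R$ that vanishes on $K$ is identically zero.

The proof is in Section IV-A.

The set $K$ can be very thin. If there are two one-step maps and both contract by a factor $\lambda$, their attractor has Hausdorff dimension at most $\log2/\log(1/\lambda)$, regardless of $n$.

The function $h$ need not belong to the span of the features. A single trajectory therefore excites all analytic functions of the state at once, including functions selected after the data are seen.

**Corollary 1.** Under Assumptions 1–3, with probability one,
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}h(x_t)^2>0$$
holds simultaneously for all analytic $h\not\equiv0$.

The proof is in Appendix A.

### B. Block-Martingale Small-Ball Condition

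Let $\mathcal F_t=\sigma(\eta_0,\dots,\eta_t,w_0,\dots,w_{t-1})$, and let $\mathbb P_x$ be the law of (1) started at $x$.

**Definition 1 (BMSB [1]).** The process $\{\phi_t\}$ satisfies the $(k,s^2I,p)$-BMSB condition if, for all $t\ge0$ and $v\in\mathbb S$, almost surely,
$$\frac1k\sum_{i=1}^k\mathbb P\big(|v^\top\phi_{t+i}|\ge s\mid\mathcal F_t\big)\ge p.$$

**Theorem 2 (BMSB).** Under Assumptions 1–4, there are $k\ge1$, $s_\phi>0$ and $p_\phi\in(0,1)$ such that
$$\frac1k\sum_{i=0}^{k-1}\mathbb P_x\big(|v^\top\phi_i|\ge s_\phi\big)\ge p_\phi\qquad\text{for all }x\in\mathcal K,\ v\in\mathbb S.\tag{3}$$
Consequently, $\{\phi_t\}$ satisfies the $(k,s_\phi^2I,p_\phi)$-BMSB condition. If the assumptions hold with a common $\mathcal X$ for all $\Theta_*$ in a compact set $\mathcal P$, the constants can be chosen independently of $\Theta_*\in\mathcal P$.

The proof is in Section IV-B.

In [4] the block length is one. Longer blocks are unavoidable here. Given $\mathcal F_t$, the vector $\phi_{t+1}$ takes at most $|\mathcal D|$ values, so $k=1$ is impossible when $n_\phi>|\mathcal D|$. Uniformity over $\mathcal P$ allows the sample size to be chosen without knowing $\Theta_*$.

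For finitely supported noise, more is true. In the long run the state avoids analytic zero sets just as it would if it had a density.

**Theorem 3 (Optimal Small-Ball Probability).** Under Assumptions 1–4, suppose that $\mathcal D$ is finite and that every $g_\xi$ is an analytic diffeomorphism of $\mathbb R^n$.

(i) Every compactly supported stationary law $\mu$ of $\{x_t\}$ satisfies $\mu(h=0)=0$ for every analytic $h\not\equiv0$.

(ii) Define
$$p_*=\min_{v\in\mathbb S}\mathbb P\big(v^\top\psi(\cdot,\eta_0)\not\equiv0\big).$$
For each $p_\phi\in(0,p_*)$, condition (3) holds for some $k$ and $s_\phi>0$. For $p_\phi>p_*$, the BMSB condition fails for all $k$ and $s_\phi>0$.

The proof is in Appendix B. The value $p_*$ does not depend on $\Theta_*$. For the pendulum with features $(\alpha,\omega,\sin\alpha,u)$ and $\eta_t=\pm\epsilon$, it equals one.

### C. Convergence Rate of Least Squares Estimation

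**Theorem 4 (LSE).** Under Assumptions 1–4, let $\kappa_w>0$ be a sub-Gaussian parameter of $w_t$. For $\delta\in(0,1/3)$, put
$$C_\delta=\log\frac1\delta+2n_\phi\log\frac{10\phi_{\max}}{p_\phi s_\phi}.$$
If $T\ge10kC_\delta/p_\phi^2$, then with probability at least $1-3\delta$,
$$\|\hat\Theta_T-\Theta_*\|\le\frac{90\kappa_w}{p_\phi s_\phi}\sqrt{\frac{n+C_\delta}{T}}.$$

Under Assumptions 1–3 there is thus a dichotomy. Either no experiment with perturbations in $\mathcal D_\eta$ identifies $\Theta_*$, or i.i.d. perturbations identify it at the rate $O(1/\sqrt T)$.

## IV. Main Proofs

### A. Proof of Theorem 1

We study the smallest analytic set containing $K$, far outside the region that the system visits. There are five steps.

**Step 1: Preparation.** An *analytic set* will mean the common zero set of a family of analytic functions on $\mathbb R^n$. This class is closed under intersections, finite unions, and analytic diffeomorphisms of $\mathbb R^n$. A finite union of proper analytic sets is proper.

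Write $\operatorname{cl}_a(K)$ for the smallest analytic set containing $K$. This operation commutes with analytic diffeomorphisms. We must prove that $\operatorname{cl}_a(K)=\mathbb R^n$.

**Proposition 1 (Frisch [12]; Łojasiewicz [13]).** The ring of germs of analytic functions along a compact cube is Noetherian. A compact semianalytic set is homeomorphic to a finite simplicial complex.

By the first statement, any family of analytic functions has a finite subfamily with the same common zeros in a given bounded set. This gives two consequences.

- **(F1)** If $V_0\supseteq V_1\supseteq\cdots$ are analytic sets and $K$ is bounded, then $V_j\cap K$ is eventually constant.
- **(F2)** If $V$ is an analytic set, then $V\cap\mathbb B_r$ is compact and semianalytic, so $\dim H_*(V\cap\mathbb B_r)<\infty$.

**Step 2: Reversing time.** The next lemma is the analytic counterpart of the familiar fact that the Zariski closure of a subsemigroup of $GL_n$ is a group.

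**Lemma 1.** Let $f$ be an analytic diffeomorphism of $\mathbb R^n$, and let $K$ be bounded with $f(K)\subseteq K$. Then $V=\operatorname{cl}_a(K)$ satisfies $f(V)=V$.

*Proof.* The sets $V_j=f^j(V)=\operatorname{cl}_a(f^j(K))$ decrease. By (F1), $V_j\cap K=V_{j+1}\cap K$ for some $j$. Hence
$$f^j(K)\subseteq V_j\cap K\subseteq V_{j+1}.$$
Taking analytic closures gives $V_j=V_{j+1}$. Now apply $f^{-j}$. ∎

Lemma 1 applies to $g+d$ for every kick $d$, including $d=0$. Theorem 1 therefore follows from the next statement, which Steps 3–5 prove.

**Proposition 2 (Rigidity).** Under Assumptions 1 and 3, let $V$ be a nonempty analytic set with $g(V)+d=V$ for every kick $d$. Then $V=\mathbb R^n$.

**Step 3: Dissipativity gives finite homology.** Take finitely many linearly independent classes in $H_*(V)$. They have representatives in a common bounded set. Some iterate $g^j$ maps this set into $\mathbb B_R$, and $g^j$ restricts to a homeomorphism of $V$. The image classes are independent and are represented in $V\cap\mathbb B_R$. By (F2),
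$$\dim H_*(V)\le\dim H_*(V\cap\mathbb B_R)<\infty.\tag{4}$$

**Step 4: Controllability gives homogeneity.**

**Lemma 2.** There are constants $M$ and $\rho$ such that, for every $x\in\mathbb R^n$, some $M$-bi-Lipschitz bijection $\gamma_x$ of $\mathbb R^n$ satisfies
$$\gamma_x(V)=V,\qquad\|\gamma_x(x)\|\le\rho.\tag{5}$$

*Proof.* Since $g(V)=V$, we have $V+d=V$ for every kick. Choose a basis of $\mathcal E$ consisting of kicks, and let $\Lambda$ be its integer span. Then $V+\lambda=V$ for all $\lambda\in\Lambda$. Every point of $\mathcal E$ is within some fixed distance $\ell$ of $\Lambda$.

In case (a), let $\gamma_x$ be the translation by a point of $\Lambda$ nearest to $-x$.

In case (b), let $g$ be $L$-bi-Lipschitz. Choose controls $e_0,\dots,e_{N-1}$ that steer (2) from $x$ into $\mathbb B_{R'}$. Round each $e_i$ to a nearest point $\lambda_i\in\Lambda$, and set
$$\gamma_x=(g+\lambda_{N-1})\circ\cdots\circ(g+\lambda_0).$$
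This map preserves $V$ and is $L^N$-bi-Lipschitz. Summing the rounding errors gives
$$\|\gamma_x(x)\|\le R'+\ell(1+L+\dots+L^{N-1}).\qquad∎$$

**Step 5: A homogeneous set with finite homology is the whole space.** Let $\nu$ be the largest degree with $H_\nu(V)\ne0$. It exists by (4) and because $V\ne\emptyset$. Fix a nonzero class $\alpha\in H_\nu(V)$.

**Lemma 3.** The following statements hold with radii independent of $x\in\mathbb R^n$.

- **(U1)** There is $r_0$ such that $\alpha$ has a representative in $V\cap\mathbb B(x,r_0)$.
- **(U2)** For every $r$ there is $r'$ such that any cycle in $V\cap\mathbb B(x,r)$ that bounds in $V$ also bounds in $V\cap\mathbb B(x,r')$.

*Proof.* By Step 3, every class of $H_*(V)$ lies in a finite-dimensional space, so there is one radius $r_1$ such that all classes are represented in $V\cap\mathbb B_{r_1}$. Represent $(\gamma_x)_*\alpha$ there and apply $\gamma_x^{-1}$. By (5), this proves (U1) with $r_0=M(r_1+\rho)$.

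For (U2), the map $\gamma_x$ sends $V\cap\mathbb B(x,r)$ into $V\cap\mathbb B_{Mr+\rho}$. By (F2), the kernel of
$$H_*(V\cap\mathbb B_{Mr+\rho})\longrightarrow H_*(V)$$
is finite-dimensional. Choosing fillings for a basis shows that the whole kernel vanishes in $H_*(V\cap\mathbb B_{r_2})$ for some $r_2\ge Mr+\rho$. Fill the image of the given cycle there and apply $\gamma_x^{-1}$. This proves (U2) with $r'=M(r_2+\rho)$. ∎

We now push all chains of $\mathbb R^n$ into $V$ while moving them only a bounded distance. Building such a map one dimension at a time is standard for uniformly acyclic spaces [14]. Here $V$ is not known to be acyclic, so we first work in degrees $\nu$ and above, and then lower the degree by a cap product.

Triangulate $\mathbb R^n$ by subdividing the unit cubes, and order the vertices. The simplicial chains $C_*$, with coefficients in $\mathbb Z/2$, then form a subcomplex of the singular chains $S_*(\mathbb R^n)$. Call a linear map on $C_*$ *controlled* if the image of every simplex $\sigma$ is supported within a fixed distance of $\sigma$.

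*First, there is a controlled map $\Phi:C_j\to S_{j+\nu}(V)$ that sends each vertex to a cycle representing $\alpha$ and satisfies $\partial\Phi=\Phi\partial$ for $j\ge1$.*

Define $\Phi$ on vertices by (U1). Suppose it is defined below dimension $j$, and let $\sigma$ be a $j$-simplex. Then $\Phi\partial\sigma$ is a cycle within a uniformly bounded distance of $\sigma$.

- If $j=1$, it represents $\alpha+\alpha=0$.
- If $j\ge2$, its degree is $\nu+j-1>\nu$.

In both cases it bounds in $V$. Let $\Phi\sigma$ be a filling supplied by (U2). There are only $n$ inductive steps, so $\Phi$ is controlled.

*Second, there is a controlled chain map $\Psi:C_j\to S_j(V)$ that sends each vertex to a $0$-chain with coefficient sum one.*

Since the coefficients form a field, there is a singular $\nu$-cocycle $a$ on $V$ with $a(\alpha)=1$. Put $\Psi\sigma=(\Phi\sigma)\frown a$. The cap product does not enlarge supports. Modulo two it satisfies $\partial(c\frown a)=(\partial c)\frown a$, because $a$ is a cocycle [15, Sec. 3.3]. For a vertex $\sigma$, the coefficient sum of $\Psi\sigma$ is $a(\Phi\sigma)=1$.

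*Third, there is a controlled map $P:C_j\to S_{j+1}(\mathbb R^n)$ with*
$$\partial Pc+P\partial c=c+\Psi c.\tag{6}$$

Define $P$ by induction on dimension. For a simplex $\sigma$, the chain $\sigma+\Psi\sigma+P\partial\sigma$ is a cycle, and its coefficient sum is zero if $\sigma$ is a vertex. It lies in a ball of uniformly bounded radius centered on $\sigma$. Balls are contractible, so we may take $P\sigma$ to be a filling in that ball.

Finally, suppose $z\notin V$. Let $Q$ be the sum of the $n$-simplices in a large cube, with $z$ inside the cube and far from its boundary. Applying (6) to $\partial Q$ gives
$$\partial Q=\partial(\Psi Q+P\partial Q).$$
The chain $\Psi Q$ avoids $z$ because it lies in $V$. The chain $P\partial Q$ avoids $z$ because it stays within a fixed distance of the boundary of the cube. Thus $\partial Q$ bounds in $\mathbb R^n\setminus\{z\}$.

This is impossible, since the boundary of a cube surrounding $z$ is nonzero in $H_{n-1}(\mathbb R^n\setminus\{z\})$. Hence $V=\mathbb R^n$, which proves Proposition 2 and Theorem 1. ∎

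### B. Proof of Theorem 2

We prove the uniform statement, which includes the case $\mathcal P=\{\Theta_*\}$. Let $\mathcal C$ consist of the pairs $(\Theta,x)\in\mathcal P\times\mathcal X$ whose reachable set lies in $\mathcal X$. It is an intersection of closed sets, hence compact. It contains $(\Theta_*,x)$ for every $x\in\mathcal K$.

On $\mathcal C\times\mathbb S$, define the continuous functions
$$m_i(\Theta,x,v)=\mathbb E_x^\Theta\big[(v^\top\phi_i)^2\big],\qquad i\ge0.$$
Suppose they all vanish at some $(\Theta,x,v)$. Each integrand is continuous in the noise variables, so it vanishes on their support. Hence, for each $\eta\in\mathcal D_\eta$, the analytic function $v^\top\psi(\cdot,\eta)$ vanishes on the bounded invariant set $\mathcal R(x)$. By Theorem 1 it vanishes identically, contrary to Assumption 4.

The increasing open sets $\{m_0+\dots+m_{k-1}>0\}$ therefore cover $\mathcal C\times\mathbb S$. By compactness, there are $k$ and $c>0$ with $k^{-1}\sum_{i<k}m_i\ge c$ everywhere. For $|y|\le\phi_{\max}$,
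$$y^2\le s^2+\phi_{\max}^2\mathbf 1\{|y|\ge s\}.$$
Taking expectations gives (3) with
$$s_\phi^2=c/2,\qquad p_\phi=c/(2\phi_{\max}^2).$$

To obtain BMSB, condition on $\mathcal F_t$ and $w_t$. This determines $x_{t+1}\in\mathcal K$ and leaves all later noises independent. Apply (3) at $x_{t+1}$ and average over $w_t$. ∎

### C. Proof of Theorem 4

We use the following special case of [1, Thm. 2.4].

**Proposition 3.** Let $y_t=\Theta_*z_t+w_t\in\mathbb R^n$. Suppose $z_t\in\mathbb R^d$ is $\mathcal F_t$-measurable, $\|z_t\|\le b$, and $\{z_t\}$ is $(k,s^2I,p)$-BMSB. Suppose $w_t$ is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, centered and sub-Gaussian with parameter $\kappa$. If
$$T\ge\frac{10k}{p^2}\Big(\log\frac1\delta+2d\log\frac{10b}{ps}\Big),$$
then with probability at least $1-3\delta$ the LSE error is at most
$$\frac{90\kappa}{ps}\sqrt{\frac{n+\log(1/\delta)+d\log(10/p)+2d\log(b/s)}{T}}.$$

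Take $z_t=\phi_t$, $y_t=x_{t+1}$ and $b=\phi_{\max}$. The noise condition follows from Assumption 2, and BMSB follows from Theorem 2. The numerator under the square root is at most $n+C_\delta$. ∎

## V. Convergence Rates of Set Membership Estimation

Let $\mathcal W=\prod_{j=1}^n[-\bar w_j,\bar w_j]$ be a known box containing $\mathcal D_w$, where $\bar w_j=0$ is allowed. SME returns the set
$$\mathcal U_T=\{\Theta:\ x_{t+1}-\Theta\phi_t\in\mathcal W\text{ for }0\le t<T\},$$
which contains $\Theta_*$. We measure its diameter in the Frobenius norm. For $\ell\ge0$, define
$$q_w(\ell)=\min_j\min\big\{\mathbb P(w_t^j\le-\bar w_j+\ell),\ \mathbb P(w_t^j\ge\bar w_j-\ell)\big\}.$$
The SME bound in [4], which comes from [16], is stated for $k=1$. We adapt the covering approach of [16] to blocks.

**Theorem 5 (SME).** Under Assumptions 1–4, with the constants of (3), every $\varrho\ge0$ satisfies
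$$\mathbb P(\operatorname{diam}\mathcal U_T>\varrho)\le n\Big(1+\frac{4\phi_{\max}}{s_\phi}\Big)^{n_\phi}\Big(1-p_\phi\,q_w\big(\tfrac{s_\phi\varrho}{4\sqrt n}\big)\Big)^{\lfloor T/k\rfloor}.$$

*Proof.* Put $\ell=s_\phi\varrho/(4\sqrt n)$. Choose an $s_\phi/(2\phi_{\max})$-net of $\mathbb S$ with at most $(1+4\phi_{\max}/s_\phi)^{n_\phi}$ points. For a net point $v$ and a row index $j$, let
$$G_t(v,j)=\{v^\top\phi_t\ge s_\phi,\ w_t^j\le-\bar w_j+\ell\}\cup\{v^\top\phi_t\le-s_\phi,\ w_t^j\ge\bar w_j-\ell\}.$$

Suppose $\operatorname{diam}\mathcal U_T>\varrho$. Then for some $\Theta\in\mathcal U_T$ and some $j$, the $j$th row $b^\top$ of $\Theta-\Theta_*$ satisfies $\|b\|>\varrho/(2\sqrt n)$. Let $v$ be a net point nearest to $b/\|b\|$. On $G_t(v,j)$, the number $b^\top\phi_t$ has the sign of $v^\top\phi_t$ and modulus at least $\|b\|s_\phi/2>\ell$. The residual $w_t^j-b^\top\phi_t$ would then leave $[-\bar w_j,\bar w_j]$. Hence no $G_t(v,j)$ with $t<T$ occurs.

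Now fix $(v,j)$. The noise $w_t$ is independent of $\mathcal F_t$, and the probability of a union is at least the average of the individual probabilities. By (3), each block of $k$ steps contains some $G_t(v,j)$ with probability at least $p_\phi q_w(\ell)$, conditionally on all earlier blocks. Multiply over the blocks and sum over $(v,j)$. ∎

If $q_w(\ell)\ge c_w\ell$ near zero for some $c_w>0$, the diameter is $O(1/T)$ at any fixed confidence level. If $q_w(0)>0$, we may take $\varrho=0$. Then $\mathcal U_T=\{\Theta_*\}$ except with exponentially small probability. This includes disturbances with $w_t^j=\pm\bar w_j$, and noise-free systems driven by binary inputs.

## VI. More Discussions on Assumptions

Each example below has bounded trajectories and violates just one part of Assumption 3. In each, a nonzero analytic function $h$ vanishes on the reachable set. The coefficient of a feature equal to $h$ therefore cannot be identified.

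### A. Invertibility

The scalar map $f(x)=x(x^2-1)/(2+2x^2)$ is onto and satisfies $|f(x)|\le|x|/2$. With $x_0=1$ and $w_t=\pm1$, the system $x_{t+1}=f(x_t)+w_t$ stays in $\{\pm1\}$. This is the mechanism of the counterexample in [4].

Injectivity is not enough either. Let
$$f(\alpha,\beta)=(2+\tanh\alpha)\big(\sin(2\arctan\beta),\ \cos(2\arctan\beta)\big).$$
Polar coordinates show that $f$ is injective with a nonsingular Jacobian. It is bounded, so the system is dissipative. Let $w_t$ be uniform on $\{\pm1\}^2$, so that $\mathcal E=\mathbb R^2$, and start at $(0,1)$. The second component of $f$ vanishes when $\beta=\pm1$. Thus $h=\beta^2-1$ vanishes along every trajectory.

### B. Global Controllability

Let $\eta_t=\pm\pi$, start at the origin, and consider
$$\alpha_{t+1}=\tfrac12\alpha_t+\eta_t,\qquad\beta_{t+1}=\tfrac12(\beta_t-\sin\alpha_t)-\sin(\alpha_t/2).$$
The one-step maps are dissipative, bi-Lipschitz analytic diffeomorphisms. The linearization at the origin is
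$$A=\begin{pmatrix}1/2&0\\-1&1/2\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},$$
which is controllable. However, $\sin\alpha_{t+1}=-\sin(\alpha_t/2)$. Hence $h=\beta-\sin\alpha$ satisfies $h(x_{t+1})=h(x_t)/2$ and remains zero. Condition (iii) fails because inputs have only a bounded effect on $\beta$.

### C. Dissipativity

Dissipativity concerns states that the system never visits, so one might expect bounded trajectories to suffice. They do not.

**Proposition 4.** There are a bi-Lipschitz analytic diffeomorphism $f$ of $\mathbb R^3$ and a centered four-point noise with positive definite covariance for which the reachable set of $x_{t+1}=f(x_t)+w_t$, $x_0=0$, is bounded and lies in
$$S=\{h=0\},\qquad h(x)=\sin x^1+\sin x^2+\sin x^3.$$

*Proof.* At a critical point of $h$, all three sines equal $\pm1$, so $h\ne0$. Thus $S$ is a smooth surface, periodic under $2\pi\mathbb Z^3$. It contains the polygonal path
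$$(0,0,0)\to(\tfrac\pi2,-\tfrac\pi2,0)\to(\tfrac{3\pi}2,\tfrac\pi2,0)\to(2\pi,0,0).$$
By symmetry, the set $D=\{0,(2\pi,0,0),(0,2\pi,0),(0,0,2\pi)\}$ lies in one component of $S$.

Choose a smooth embedded arc in $S$ through $D$. A thin neighborhood $O$ of the arc has smooth coordinates $y$ that identify $(O,O\cap S,0)$ with $(\mathbb R^3,\mathbb R^2\times\{0\},0)$. Choose $r>0$ with $U=D+\mathbb B_r\subset O$. Cut off the field $\dot y=-y$ outside a coordinate ball containing $U$. This gives a smooth, compactly supported field $X$ tangent to $S$. For large $\tau$, its time-$\tau$ flow maps $U$ into the interior of $\mathbb B_r$.

We can write
$$X=Y\times\nabla h+hZ$$
with $Y$ and $Z$ smooth and compactly supported. Indeed, take $Y=(\nabla h\times X)/\|\nabla h\|^2$ near $S$. The remainder vanishes on $S$ and is therefore smoothly divisible by $h$.

Replace $Y$ and $Z$ by their convolutions with a narrow Gaussian. The resulting field is analytic, bounded, Lipschitz, tangent to $S$, and uniformly close to $X$. Its time-$\tau$ map $f_0$ is a bi-Lipschitz analytic diffeomorphism with $f_0(S)=S$ and $f_0(U)\subseteq\mathbb B_r$. Therefore
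$$f_0(U\cap S)+D\subseteq U\cap S.$$
Let $\bar d$ be the mean of $D$. Take $f=f_0+\bar d$ and let $w_t$ be uniform on $D-\bar d$. ∎

Steps 2 and 4 of Section IV-A remain valid for this system. What fails is the finite homology bound (4), so the topological obstruction in the proof does occur.

## VII. Conclusion

For invertible, dissipative and globally controllable analytic systems, binary noise excites every analytic function of the state. Least squares and set-membership estimation then have finite sample guarantees at every parameter, without any density assumption on the noise.

The constants $k$ and $s_\phi$ come from compactness and are not explicit. Bounding them for structured feature classes remains open. Other open directions are state-dependent input gains without full-rank process noise, and noninvertible dynamics with limited folding.

## Appendix

### A. Proof of Corollary 1

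We use Breiman's argument [17]. Let $\mathsf PF(x)=\mathbb E F(g_\xi(x))$, an operator on $C(\mathcal K)$. For each $F\in C(\mathcal K)$, the terms $F(x_{t+1})-\mathsf PF(x_t)$ are bounded martingale differences, so their averages tend to zero almost surely. Apply this to a countable dense set of functions. It follows that, on one event of probability one, every weak limit point $\mu$ of $T^{-1}\sum_{t<T}\delta_{x_t}$ is stationary.

The support of a stationary law is invariant. Indeed, if $x\in\operatorname{supp}\mu$ and $\xi\in\mathcal D$, then continuity and stationarity give positive mass to every neighborhood of $g_\xi(x)$.

If the lower limit in the corollary is zero for some analytic $h$, then $\int h^2\,d\mu=0$ for some limit point $\mu$. Thus $h$ vanishes on $\operatorname{supp}\mu$, and Theorem 1 gives $h\equiv0$. ∎

### B. Proof of Theorem 3

**Part (i).** We combine Proposition 2 with Furstenberg's maximal-mass argument [18]. Let $K=\operatorname{supp}\mu$. Call an analytic set *minimal* if it has positive mass and all its proper analytic subsets have mass zero.

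Every analytic set $Z$ of positive mass contains a minimal one. Otherwise, put $Z_0=\operatorname{cl}_a(Z\cap K)$. Given $Z_i$, choose an analytic set $Y\subsetneq Z_i$ of positive mass and put $Z_{i+1}=\operatorname{cl}_a(Y\cap K)$. The sets $Z_i$ strictly decrease, and each is the analytic closure of $Z_i\cap K$. Hence the sets $Z_i\cap K$ strictly decrease, contrary to (F1).

Suppose some proper analytic set has positive mass. Distinct minimal sets meet in a null set. Therefore, among the minimal sets other than $\mathbb R^n$, a largest mass $m>0$ is attained, by a finite family $\mathcal M$.

Stationarity reads
$$\mu(Z)=\sum_{\xi\in\mathcal D}p_\xi\,\mu(g_\xi^{-1}Z),\qquad p_\xi>0.\tag{7}$$
Let $Z\in\mathcal M$. If $Y\subsetneq g_\xi^{-1}Z$ is analytic, then (7) gives $p_\xi\mu(Y)\le\mu(g_\xi Y)=0$. Thus $g_\xi^{-1}Z$ is null or minimal, and its mass is at most $m$. By (7), these masses average to $m$, so every $g_\xi^{-1}Z$ belongs to $\mathcal M$.

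Each $g_\xi$ therefore permutes $\mathcal M$. The union of $\mathcal M$ is a nonempty proper analytic set that every $g_\xi$ maps onto itself. This contradicts Proposition 2.

**Part (ii).** Fix $p_\phi<p_*$. Suppose that, for every $j$, condition (3) fails at some $(x^{(j)},v_j)$ with $k=j$ and $s_\phi=1/j$. Let $\mu_j$ be the average of the laws of the first $j$ states started at $x^{(j)}$. Along a subsequence, $v_j\to v$ and $\mu_j\to\mu$ weakly on $\mathcal K$. The law $\mu$ is stationary, since
$$\Big|\int(\mathsf PF-F)\,d\mu_j\Big|\le\frac{2\|F\|_\infty}{j}.$$

For each $\epsilon>0$ and all large $j$ in the subsequence, the closed set $\{|v^\top\psi|\le\epsilon\}$ has mass at least $1-p_\phi$ under $\mu_j\otimes\mathbb P_\eta$. Let $j\to\infty$ and then $\epsilon\to0$ to obtain
$$(\mu\otimes\mathbb P_\eta)(v^\top\psi=0)\ge1-p_\phi.$$
By part (i), the left side equals $\mathbb P(v^\top\psi(\cdot,\eta_0)\equiv0)$, which is at most $1-p_*$. This is a contradiction.

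Conversely, let $v$ attain $p_*$. For $i\ge1$, the perturbation $\eta_{t+i}$ is independent of $\mathcal F_t$. Hence $\mathbb P(v^\top\phi_{t+i}\ne0\mid\mathcal F_t)\le p_*$, which excludes every $p_\phi>p_*$. ∎

## References

[1] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[2] Y. Sattar, S. Oymak, and N. Ozay, "Finite sample identification of bilinear dynamical systems," *IEEE CDC*, 2022.

[3] H. Mania, M. I. Jordan, and B. Recht, "Active learning for nonlinear system identification with guarantees," *J. Mach. Learn. Res.*, vol. 23, 2022.

[4] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[5] M. Green and J. B. Moore, "Persistence of excitation in linear systems," *Systems Control Lett.*, vol. 7, 1986.

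[6] R. D. Nowak and B. D. Van Veen, "Random and pseudorandom inputs for Volterra filter identification," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[7] A. Bicchi, A. Marigo, and B. Piccoli, "On the reachability of quantized control systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[8] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, and C.-B. Schönlieb, "When is a system discoverable from data? Discovery requires chaos," arXiv:2511.08860, 2025.

[9] G. Palombo, F. Carravetta, and A. Borri, "Sparse identification of nonlinear dynamics with depth-adaptive libraries of composed elementary functions," arXiv:2612.37400, 2026.

[10] A. Semenov and A. Fradkov, "A priori integral persistent excitation in conservative polynomial ODEs with higher-order interactions," arXiv:2607.00091, 2026.

[11] D.-J. Feng and A. Käenmäki, "Self-affine sets in analytic curves and algebraic surfaces," arXiv:1612.07136, 2016.

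[12] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[13] S. Łojasiewicz, "Triangulation of semi-analytic sets," *Ann. Scuola Norm. Sup. Pisa*, vol. 18, 1964.

[14] M. Kapovich and B. Kleiner, "Coarse Alexander duality and duality groups," *J. Differential Geom.*, vol. 69, 2005.

[15] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[16] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," *ICML*, 2024.

[17] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Ann. Math. Statist.*, vol. 31, 1960.

[18] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.
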